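# Lipschitz representation of epigraphically Lipschitz-like mappings: a dimension threshold for ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a Banach space be ordered by a nontrivial, closed, convex and pointed cone Θ. Every equi-Lipschitz family of vector-valued functions generates an epigraphically Lipschitz-like (ELL) set-valued mapping. We ask whether, locally, there are any other ELL mappings with closed epigraph. For mappings on ℝⁿ with n ≥ 2, there are none if and only if n < s(Θ), where the index s(Θ) measures the size of common upper bounds of finite sets. If Θ is generating and n ≥ max{2, s(Θ)}, then local log-Lipschitz selections of the epigraph still exist, but there is a convex-valued Lipschitz mapping whose epigraph has no Lipschitz selection on any open set. If Θ is not generating and n ≥ 2, even continuous local selections may fail to exist. For the positive cone of an infinite-dimensional space $L^p$, 1 < p < ∞, the representation holds exactly when the decision space has dimension less than p.

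## 1 Introduction

Multiplier rules in multiobjective optimization usually come in two versions, one for Lipschitz cost functions and one for set-valued costs with a Lipschitz-type property. Let $Z$ be a real Banach space ordered by a closed, convex and pointed cone $\Theta\ne\{0\}$, so that $z\le z'$ means $z'-z\in\Theta$. For a mapping $F:X\rightrightarrows Z$ on a Banach space $X$, put $\mathcal E_F(x):=F(x)+\Theta$ and let $\operatorname{epi}F$ be the graph of $\mathcal E_F$. The mapping is *epigraphically Lipschitz-like* (ELL) around $(\bar x,\bar z)\in\operatorname{epi}F$ if

$$\mathcal E_F(x)\cap V\subset\mathcal E_F(x')+l\|x-x'\|\mathbb B\qquad(x,x'\in U)\tag{1.1}$$

for some $l\ge0$ and some neighborhoods $U$ of $\bar x$ and $V$ of $\bar z$. Here $\mathbb B$ is the closed unit ball. This property is used by Bao and Mordukhovich [4]. Bao and Tammer [5] obtained multiplier rules for cones with empty interior, such as the positive cones of $\ell^p$ and $L^p$. They treat Lipschitz functions in [5, Theorem 3.8] and ELL mappings in [5, Theorem 3.10].

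It is natural to ask how far the second class of costs really goes beyond the first. We say that $F$ has a *Lipschitz representation* around $(\bar x,\bar z)$ if, for some neighborhoods $U$ and $V$, there are functions $f_i:U\to Z$ with a common Lipschitz constant such that

$$\mathcal E_F(x)\cap V\subset\bigcup_i\big(f_i(x)+\Theta\big)\subset\mathcal E_F(x)\qquad(x\in U).\tag{1.2}$$

Minimizing $F$ is then, locally, a vector problem in the variables $(x,i)$ which is uniformly Lipschitz in $x$. Clearly (1.2) implies (1.1). *Does (1.1) imply (1.2)?*

For solid cones it does. If $e+\varepsilon\mathbb B\subset\Theta$, one takes the functions $z_0+(l/\varepsilon)\|x-x_0\|e$ with $(x_0,z_0)\in\operatorname{epi}F\cap(U\times V)$. Without interior points the question becomes a selection problem for nonconvex, noncompact sets in infinite dimensions. The classical Lipschitz selection theorems do not cover it. They concern convex values of finite dimension [3, Chapter 9], [7], or compact values and one real variable [9]. In infinite dimensions there is no Lipschitz selector on the space of all bounded closed convex sets [15, 18], but this fact does not decide the question for finitely many variables and upward closed values.

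The purpose of this paper is to answer the question for every ordering cone and every finite dimension $n\ge2$. Define

$$\beta(N):=\sup_{z_1,\dots,z_N\in\mathbb B}\ \inf\{\|u\|\mid u\in\Theta,\ u\ge z_1,\dots,u\ge z_N\},$$

$$s(\Theta):=\sup\Big\{p>0\ \Big|\ \sup_N N^{-1/p}\beta(N)<\infty\Big\},\tag{1.3}$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. For ELL mappings on $\mathbb R^n$, $n\ge2$, with locally closed epigraph, we prove the following trichotomy.

- If $n<s(\Theta)$, a Lipschitz representation always exists.
- If $n\ge s(\Theta)$ and $\Theta$ is *generating*, i.e., $\Theta-\Theta=Z$, then $\mathcal E_F$ always has a local selection with modulus of continuity $O(t\log(1/t))$. It may have no Lipschitz selection on any open set, even when its values are convex.
- If $\Theta$ is not generating, $\mathcal E_F$ may have no continuous selection near the reference point.

For the positive cone of an infinite-dimensional $L^p$ the index equals $p$. We are not aware of an earlier treatment of this question.

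Section 2 collects the tools. Section 3 proves the positive results first and then their sharpness. Section 4 applies them to concrete cones and to acceptance sets in mathematical finance.

## 2 Preliminaries

The assumptions on $Z$ and $\Theta$ made in the introduction hold throughout. We write $\Theta^*$ for the positive dual cone, $\Theta_1:=\Theta\cap\mathbb B$, and $|\cdot|$ for the maximum norm of $\mathbb R^n$. The side length of a cube $Q$ is $r_Q$. The letters $C,c$ denote positive constants that may change from line to line.

We call $F$ *admissible* at $(\bar x,\bar z)\in\operatorname{epi}F$ if it is ELL around this point and $\operatorname{epi}F$ is locally closed there. These are the regularity assumptions on $F$ in [5, Theorem 3.10]. We call $F$ *Lipschitz* if $F(x)\subset F(x')+C|x-x'|\mathbb B$ for all $x,x'$. A Lipschitz mapping with closed values and $F=\mathcal E_F$ is admissible at every point of its graph.

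A *selection* of $F$ is a function $f$ with $f(x)\in F(x)$ on its domain. Put
$$\omega_f(t):=\sup\{\|f(x)-f(x')\|\mid |x-x'|\le t\}.$$
We say that $f$ has *logarithmic order* $\tau\ge0$ if $\omega_f(t)\le Ct\log^\tau(1/t)$ for $0<t\le1/2$. A Lipschitz function has every such order.

The first lemma is a form of the Krein–Šmulian theorem on generating cones; see [1, Chapter 2].

**Lemma 2.1. (Generating and nongenerating cones).**

(i) *If $\Theta$ is generating, there is $\kappa>0$ such that every $z\in Z$ has a majorant $z^\uparrow\in\Theta$ with $\|z^\uparrow\|\le\kappa\|z\|$. In particular, $s(\Theta)\ge1$.*

(ii) *Otherwise $s(\Theta)=0$, and for every $\varepsilon>0$ there are $\xi\in Z^*$ and $w\in\mathbb B$ such that $\langle\xi,w\rangle=1$ and $|\langle\xi,\theta\rangle|\le\varepsilon\|\theta\|$ for all $\theta\in\Theta$.*

*Proof.* Let $G:=\operatorname{cl}(\Theta_1-\Theta_1)$. If $\varepsilon\mathbb B\subset G$, successive approximation writes every $z\in\varepsilon\mathbb B$ as $\sum_{k\ge0}2^{-k}(\theta_k-\theta_k')$ with $\theta_k,\theta'_k\in\Theta_1$. Hence $\varepsilon\mathbb B\subset2(\Theta_1-\Theta_1)$.

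For a generating cone, Baire's theorem provides such an $\varepsilon$. This gives $\kappa$, and $\beta(N)\le\kappa N$. For a nongenerating cone, $\beta(N)=\infty$ and no such $\varepsilon$ exists. Choose $w\in\mathbb B$ with $\varepsilon w\notin G$, separate $\varepsilon w$ from the symmetric convex set $G$, and normalize the functional. △

A Banach lattice $E$ satisfies a *lower $q$-estimate* if $(\sum\|t_i\|^q)^{1/q}\le M\|\sum t_i\|$ for some $M$ and all finite disjoint families $(t_i)$. Let $\sigma(E)\in[1,\infty]$ be the infimum of all such $q\in(1,\infty)$. We use the following theorem of Krivine [12], in the form proved in [19].

**Lemma 2.2. (Krivine's theorem).** *Let $E$ be an infinite-dimensional Banach lattice and $\sigma=\sigma(E)$. For every $N$ there are disjoint $t_1,\dots,t_N\in E$ such that*
$$\|a\|_\sigma\le\Big\|\sum a_it_i\Big\|\le2\|a\|_\sigma\qquad(a\in\mathbb R^N).$$

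Finally, by [8, Lemma 7.16], every $C^1$ function $\varphi$ on $D=[0,1]^n$, $n\ge2$, satisfies

$$\Big|\varphi(x)-\int_D\varphi\Big|\le C_n\int_D|\nabla\varphi(y)|\,|x-y|^{1-n}\,dy\quad\text{for almost all }x\in D.\tag{2.1}$$

## 3 Main Results

We begin by recording the increments of an admissible mapping along a dyadic tree. For a cube $D$, let $\mathcal D_k$ be its partition into $2^{kn}$ congruent subcubes. Boundary points are assigned so that the partitions are nested.

**Lemma 3.1. (Dyadic increments).** *Let $\Theta$ be generating and let $F:\mathbb R^n\rightrightarrows Z$ be admissible at $(\bar x,\bar z)$. There are $0<r_0\le\rho$ and $C>0$ with the following property. Let $(x_0,z_0)\in\operatorname{epi}F$ satisfy $|x_0-\bar x|\le\rho$ and $\|z_0-\bar z\|\le\rho$, and let $D$ be a closed cube with center $x_0$ and side $r\le r_0$. Then there are $d_Q\in\Theta$, for $Q\in\mathcal D_k$ and $k\ge1$, such that:*

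(a) *$\|d_Q\|\le Cr_Q$, and $d_Q=0$ whenever $\operatorname{dist}(x_0,Q)\le r_Q$;*

(b) *$z_0+\sum_{Q\ni x}d_Q\in\mathcal E_F(x)$ for all $x\in D$.*

*Proof.* Choose $l\ge1$ and closed balls $U,V$ of radius $2\rho$ about $\bar x,\bar z$ such that (1.1) holds and $\operatorname{epi}F\cap(U\times V)$ is closed. Put $r_0:=\rho/(5l)$.

Call $Q$ *central* if $\operatorname{dist}(x_0,Q)\le r_Q$. The parent $\hat Q$ of a central cube is central. Let $x_Q:=x_0$ for central cubes, and let $x_Q$ be the center of $Q$ otherwise. Then $|x_Q-x_{\hat Q}|\le5r_Q$.

Put $a_Q:=z_0$ for central cubes. For the others, use (1.1) inductively to choose $a_Q\in\mathcal E_F(x_Q)$ with $\|a_Q-a_{\hat Q}\|\le5lr_Q$. The induction continues because $\|a_Q-z_0\|\le5lr\le\rho$. The vectors $d_Q:=(a_Q-a_{\hat Q})^\uparrow$ satisfy (a).

Along the cubes containing $x$, the pairs $(x_Q,a_Q)$ converge to some $(x,a)\in\operatorname{epi}F$. Since $z_0+\sum_{Q\ni x}d_Q\ge a$, we obtain (b). △

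The next proof uses the chaining idea behind the Kolmogorov and Morrey continuity theorems, with common upper bounds in place of maxima.

**Theorem 3.2. (Lipschitz representation below the index).** *If $1\le n<s(\Theta)$, then every $F:\mathbb R^n\rightrightarrows Z$ admissible at $(\bar x,\bar z)$ has a Lipschitz representation around this point.*

*Proof.* The cone is generating by Lemma 2.1, and $\beta(N)<CN^{1/p}$ for all $N$ and some $p>n$. Fix $(x_0,z_0)$ and $r$ as in Lemma 3.1. The $2^{kn}$ vectors $d_Q$, $Q\in\mathcal D_k$, have a common majorant $u_k\in\Theta$ with $\|u_k\|\le Cr2^{-k(1-n/p)}$. Thus $u(r):=\sum_ku_k\in\Theta$ satisfies

$$\|u(r)\|\le Cr,\qquad z_0+u(r)\in\mathcal E_F(x)\quad\text{whenever }|x-x_0|\le r/2.\tag{3.1}$$

For $j\ge0$ put $t_j:=2^{-j-1}r_0$. Let $\chi_j$ equal $0$ on $[0,t_{j+2}]$, equal $1$ on $[t_{j+1},\infty)$, and be affine in between. Define
$$f_{x_0,z_0}(x):=z_0+\sum_{j\ge0}\chi_j(|x-x_0|)\,u(2t_j).$$
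The functions $\chi_j$ vary on nonoverlapping intervals, with slopes $4/t_j$. By (3.1), $f_{x_0,z_0}$ is therefore Lipschitz, with a constant independent of $(x_0,z_0)$.

We have $f_{x_0,z_0}(x_0)=z_0$. If $t_{j+1}\le|x-x_0|\le t_j$, then $f_{x_0,z_0}(x)\ge z_0+u(2t_j)\in\mathcal E_F(x)$. Hence $f_{x_0,z_0}$ is a selection of $\mathcal E_F$ for $|x-x_0|\le t_0$.

Now take $U:=\{x\mid|x-\bar x|\le t_0/2\}$ and $V:=\bar z+\rho\mathbb B$. The functions indexed by $\operatorname{epi}F\cap(U\times V)$ satisfy (1.2). △

**Theorem 3.3. (Log-Lipschitz selections for generating cones).** *Let $\Theta$ be generating, $n\ge1$, and let $F:\mathbb R^n\rightrightarrows Z$ be admissible at $(\bar x,\bar z)$. Then $\mathcal E_F$ has a selection $f$ of logarithmic order $1$ on a neighborhood of $\bar x$, with $f(\bar x)=\bar z$ and $f\ge\bar z$.*

*Proof.* Apply Lemma 3.1 with $(x_0,z_0)=(\bar x,\bar z)$ and $r=r_0$. On $D$ put
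$$g_k(x):=\sum_{Q\in\mathcal D_k}\Big(1-\frac{\operatorname{dist}(x,Q)}{r_Q}\Big)^+d_Q,\qquad f:=\bar z+\sum_{k\ge1}g_k.$$
Then $f\ge\bar z$, $f(\bar x)=\bar z$ by (a), and $f$ is a selection of $\mathcal E_F$ by (b). At most $3^n$ terms of $g_k$ are nonzero at any point. Hence $\|g_k\|_\infty\le C2^{-k}$ and $\operatorname{Lip}g_k\le C$. For $t\le1/2$ it follows that
$$\omega_f(t)\le C\sum_k\min\{t,2^{-k}\}\le Ct\log(1/t).\qquad\triangle$$

We turn to sharpness. All our counterexamples have the following properties:

$$F\text{ is Lipschitz with closed values},\qquad F(x)=F(x)+\Theta\subset Z,\qquad F(0)=\Theta.\tag{3.2}$$

In particular, they are admissible at $(0,0)$ and satisfy $F=\mathcal E_F$. The first one rests on the fact that a circle does not embed in a line.

**Theorem 3.4. (Nongenerating cones).** *If $\Theta$ is not generating and $n\ge2$, there is a mapping $F:\mathbb R^n\rightrightarrows Z$ satisfying (3.2) which has no continuous selection on any neighborhood of $0$.*

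*Proof.* It suffices to treat $n=2$ and then compose with a coordinate projection. Fix $e\in\Theta\setminus\{0\}$. Since $-e\notin\Theta$, there is $\phi\in\Theta^*$ with $\langle\phi,e\rangle=1$. For $m\ge1$ put
$$\rho_m:=4^{-m},\qquad R_m:=\pi+\frac{\|\phi\|(m+1)}{\rho_m},\qquad\varepsilon_m:=\frac{\rho_m}{(m+1)(1+R_m^2)}.$$
Take $\xi_m,w_m$ from Lemma 2.1(ii) for $\varepsilon_m$, and set
$$c_m(r,t):=\big(\tfrac12\rho_m-|r-\rho_m|\big)\arctan(t)\,w_m+\rho_m(|t|-\pi)^+e.$$
On the disjoint Euclidean annuli $|r-\rho_m|\le\rho_m/2$ define
$$F(x):=\Theta+\{c_m(r,t)\mid t\in\mathbb R,\ x=(r\cos t,r\sin t)\},$$
and put $F(x):=\Theta$ elsewhere. Note that $F=\Theta$ also on the boundary circles.

On the $m$-th annulus, $\|\partial_rc_m\|\le\pi/2$ and $\|\partial_tc_m\|\le(1+2\|e\|)r$. Lifting segments to polar coordinates gives a uniform Lipschitz estimate along every segment that avoids $0$. The remaining segments are handled by the inclusions $F(x)\subset\Theta+C|x|\mathbb B$ and $\Theta\subset F(x)+C|x|\mathbb B$.

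The first term of $c_m$ has norm at most $1$. Applying $\phi$, we see that

$$z\in c_m(r,t)+\Theta\quad\Longrightarrow\quad\rho_m(|t|-\pi)^+\le\|\phi\|(\|z\|+1).\tag{3.3}$$

So $F(x)$ is a locally finite union of closed sets, and (3.2) holds.

Suppose that $f$ is a continuous selection near $0$. For large $m$ we have $\|f\|\le m$ on the circle $x(t):=(\rho_m\cos t,\rho_m\sin t)$. By (3.3),
$$S:=\{t\in\mathbb R\mid f(x(t))\in c_m(\rho_m,t)+\Theta\}$$
is a compact subset of $[-R_m,R_m]$. The map $x(\cdot)$ sends $S$ onto the circle.

For $t\in S$, the vector $f(x(t))-\frac12\rho_m\arctan(t)w_m$ lies in $\Theta$ and has norm at most $m+1$. If $t,t'\in S$ and $x(t)=x(t')$, applying $\xi_m$ yields
$$\frac{\rho_m|t-t'|}{2(1+R_m^2)}\le\frac{\rho_m}2|\arctan t-\arctan t'|\le2\varepsilon_m(m+1).$$
Thus $|t-t'|\le4<2\pi$, and $t=t'$. The compact set $S\subset\mathbb R$ is then homeomorphic to a circle, which is impossible. △

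For generating cones, Theorem 3.3 excludes such a topological obstruction, and we need a quantitative one. Its source is that a set-valued mapping can be tested for the Lipschitz property along curves, while a selection has to serve a whole cube. Lipschitz curves are almost affine at most scales, a principle due to Dorronsoro [6] and Jones [11]. We prove the elementary version that we use.

**Proposition 3.5. (A finite-dimensional obstruction).** *Let $n\ge2$, $1<p\le n$, $1/p+1/q=1$ and $D=[0,1]^n$. There are $C,c>0$, depending only on $n$ and $p$, with the following property. For every integer $b\ge2$ there are a finite set $I$ and a mapping $A:D\rightrightarrows Y:=\ell^p(I)$ such that:*

(a) *each $A(x)$ is closed and convex, meets $C\mathbb B$, and satisfies $A(x)=A(x)+Y_+\subset Y_+$;*

(b) *$A$ is Lipschitz with constant $C$;*

(c) *with $K:=b^{6n}$, every continuous selection $g$ of $A$ on $D$ satisfies*
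$$\|g\|_\infty+2^K\omega_g(2^{-K})\ge c\,b^{1/q}.$$

*Proof.* Let $I:=\mathcal D_1\cup\dots\cup\mathcal D_K$ if $p<n$, and $I:=\mathcal D_K$ if $p=n$. Denote the unit vectors of $Y$ by $e_P$. For $x\in D$ define the positive functional
$$\Lambda_x(y):=\sum_{P\in I,\ x\in P}\frac{y_P}{r_P},$$
whose norm is at most $2^{K+1}$. For $Q\in\mathcal D_j$, $1\le j\le K$, put
$$u_Q:=e_Q\quad\text{if }p<n,\qquad u_Q:=2^{j-K}\sum_{P\in\mathcal D_K,\ P\subset Q}e_P\quad\text{if }p=n.$$
These are nonnegative unit vectors. For every set $\mathcal F$ of such cubes,

$$\Lambda_x(u_Q)=1/r_Q\quad(x\in Q),\qquad\Big\|\sum_{Q\in\mathcal F}u_Q\Big\|\le2(\#\mathcal F)^{1/p}.\tag{3.4}$$

For $p=n$, the inequality holds because the nonzero summands in each coordinate are distinct powers of $2$, so their sum is at most twice the largest one.

**Step 1: an upper bound for functions.** We claim that every continuous $g:D\to Y$ satisfies

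$$\int_D\Lambda_x(g(x))\,dx\le CK^{1/q}\big(\|g\|_\infty+2^K\omega_g(2^{-K})\big).\tag{3.5}$$

Put $k_P(y):=(1+\operatorname{dist}(y,P)/r_P)^{1-n}$. Considering separately $\operatorname{dist}(y,P)\le r_P$ and $\operatorname{dist}(y,P)>r_P$, we get
$$r_P^{-1}\int_P|x-y|^{1-n}dx\le Ck_P(y).$$
For a $C^1$ function $h:D\to Y$, apply (2.1) to each coordinate to obtain

$$\int_D\Lambda_x(h(x))\,dx\le\sum_{P\in I}r_P^{n-1}\Big|\int_Dh_P\Big|+C\int_D\sum_{P\in I}k_P(y)|\nabla h_P(y)|\,dy.\tag{3.6}$$

The number $\mu:=(n-1)(q-1)$ exceeds $1$ if $p<n$ and equals $1$ if $p=n$. For $y\in D$, counting cubes gives
$$\sum_{P\in\mathcal D_j}r_P^{(n-1)q}=2^{j(1-\mu)},\qquad\sum_{P\in\mathcal D_j}k_P(y)^q\le C\sum_{m=1}^{2^j}m^{-\mu}.$$
With our choice of $I$, both cases give $\sum_Ir_P^{(n-1)q}\le C$ and $\sum_Ik_P(y)^q\le CK$. By Hölder's inequality, the right side of (3.6) is at most $C\|h\|_\infty+CK^{1/q}\operatorname{Lip}h$.

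Now extend $g$ to $\mathbb R^n$ by coordinatewise projection onto $D$, and mollify at scale $2^{-K}$. The resulting $h$ satisfies
$$\|h\|_\infty\le\|g\|_\infty,\qquad\|h-g\|_\infty\le\omega_g(2^{-K}),\qquad\operatorname{Lip}h\le C2^K\omega_g(2^{-K}).$$
Together with $\|\Lambda_x\|\le2^{K+1}$, this proves (3.5).

**Step 2: curves rarely turn.** A *path* is a $1$-Lipschitz map $\gamma:\mathbb R\to D$. A *slot* of generation $j\in\{1,\dots,K\}$ is a time interval $J=[i\delta,(i+1)\delta)$, where $\delta=2^{-j}$ and $i\ge0$ is an integer. Within a fixed generation write
$$\gamma_i:=\gamma(i\delta),\qquad\Delta_J:=\gamma_i-2\gamma_{i-1}+\gamma_{i-2}.$$
Call $J$ *bad* if $|\Delta_J|>\delta/b^2$. This depends only on the path up to the left endpoint of $J$. We claim that every slot $J_0$ satisfies

$$\sum_{J\subset J_0,\ J\text{ bad}}\operatorname{mes}J\le147\,nb^4\operatorname{mes}J_0.\tag{3.7}$$

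Let $j_0$ be the generation of $J_0$. Let $v$ equal $\dot\gamma$ on $J_0$ and on the two preceding intervals of the same length, and let $v=0$ elsewhere. In the Hilbert space $L^2(\mathbb R;\mathbb R^n)$ we have $\|v\|_2^2\le3n\operatorname{mes}J_0$.

Let $v_j$ be obtained by averaging $v$ over the dyadic intervals of length $2^{-j}$. Put $d_{j_0}:=v_{j_0}$ and $d_j:=v_j-v_{j-1}$ for $j>j_0$. By orthogonality, $\sum\|d_j\|_2^2\le\|v\|_2^2$.

Set $\alpha_j:=\|v_j-v_j(\cdot-2^{-j})\|_2$. Since $v_{j-1}$ is constant on dyadic intervals of length $2^{1-j}$, we have $\|v_{j-1}-v_{j-1}(\cdot-2^{-j})\|_2=\alpha_{j-1}/\sqrt2$. Therefore
$$\alpha_{j_0}\le2\|d_{j_0}\|_2,\qquad\alpha_j\le\alpha_{j-1}/\sqrt2+2\|d_j\|_2\quad(j>j_0).$$
Minkowski's inequality gives $\sum_{j=j_0}^K\alpha_j^2\le49\|v\|_2^2$.

If $J\subset J_0$ has generation $j$, then $v_j-v_j(\cdot-2^{-j})=2^j\Delta_J$ on the interval of length $2^{-j}$ preceding $J$. So each bad $J$ contributes at least $b^{-4}\operatorname{mes}J$ to $\alpha_j^2$, and (3.7) follows.

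**Step 3: reserving time for bad slots.** We use the standard passage from a Carleson family to a sparse family (cf. [14]), arranged so that it does not look into the future. Put $\eta:=(150\,nb^4)^{-1}$, and let $H_J:=\emptyset$ if $J$ is not bad. For bad slots, proceed from generation $K$ to generation $1$ and define
$$G_J:=J\setminus\bigcup_{J'\subsetneq J}H_{J'},\qquad H_J:=\{t\in G_J\mid\operatorname{mes}(G_J\cap(-\infty,t))<\eta\operatorname{mes}J\}.$$
By (3.7), $\operatorname{mes}G_J\ge\eta\operatorname{mes}J$. Hence the sets $H_J\subset J$ are pairwise disjoint, and $\operatorname{mes}H_J=\eta\operatorname{mes}J$ for every bad $J$. By induction, $H_J\cap(-\infty,t]$ depends only on the path up to time $t$.

**Step 4: a vector attached to a path.** For a slot $J=[i\delta,(i+1)\delta)$ of generation $j$, define two subsets of $\mathcal D_j$:

- $\mathcal T_J$ consists of the cubes within distance $3\delta$ of one of the extrapolated points $\gamma_i+m(\gamma_i-\gamma_{i-1})$, $m=0,\dots,b-1$;
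- $\mathcal B_J$ consists of the cubes within distance $(b+1)\delta$ of $\gamma_i$.

Then $\#\mathcal T_J\le Cb$ and $\#\mathcal B_J\le Cb^n$. For $t\ge0$ put
$$w_\gamma(t):=(bK)^{-1/p}\sum_{J\ni t}\ \sum_{Q\in\mathcal T_J}u_Q+b^{-n/p}\sum_{J:\ t\in H_J}\ \sum_{Q\in\mathcal B_J}u_Q,\qquad y_\gamma(t):=\int_0^tw_\gamma.$$
Each $t$ lies in exactly one slot of each generation and in at most one set $H_J$. Thus $\|w_\gamma(t)\|\le C$ by (3.4). Moreover, $y_\gamma(t)$ depends only on the path up to time $t$. We claim that

$$\Lambda_{\gamma(t)}(y_\gamma(t))\ge c(bK)^{1/q}\qquad(t\ge1).\tag{3.8}$$

Let $x:=\gamma(t)$ and fix $j$ with $b\le j\le K$. Put $\delta:=2^{-j}$ and $i:=\lfloor t/\delta\rfloor\ge b$, and let $Q\in\mathcal D_j$ contain $x$. The $b$ slots $J_k=[k\delta,(k+1)\delta)$, $i-b\le k\le i-1$, lie in $[0,t]$.

Suppose that one of them, $J_k$, is bad. Since $|x-\gamma_k|\le(b+1)\delta$, we have $Q\in\mathcal B_{J_k}$. Then $u_Q$ enters $y_\gamma(t)$ with coefficient at least $\eta b^{-n/p}\delta$.

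Suppose that none of them is bad. For each of these $k$,
$$\big|\gamma_{i-1}-\gamma_k-(i-1-k)(\gamma_k-\gamma_{k-1})\big|=\Big|\sum_{m=k+1}^{i-1}(i-m)\Delta_{J_m}\Big|\le\delta.$$
Since $|x-\gamma_{i-1}|\le2\delta$, the cube $Q$ belongs to all $b$ sets $\mathcal T_{J_k}$. Then $u_Q$ enters with coefficient at least $b(bK)^{-1/p}\delta=b^{1/q}K^{-1/p}\delta$.

From $K=b^{6n}$ and $p\le n$ we get
$$b^{1/q}K^{-1/p}\le b^{-4-n/p}=150\,n\eta b^{-n/p}.$$
By (3.4), generation $j$ therefore contributes at least $b^{1/q}K^{-1/p}/(150n)$ to the left side of (3.8) in either case. There are at least $K/2$ such generations, and all other contributions are nonnegative. This proves (3.8).

**Step 5: the mapping.** Define
$$A(x):=\operatorname{cl}\big(\operatorname{conv}\{y_\gamma(t)\mid\gamma\text{ a path},\ t\ge1,\ \gamma(t)=x\}+Y_+\big).$$
The constant path with $t=1$ gives an element of norm at most $C$, and (a) follows.

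Let $\gamma(t)=x$ and $x'\in D$. Let $\tilde\gamma$ agree with $\gamma$ up to time $t$, then move straight to $x'$ at unit speed and stay there. Since $y_{\tilde\gamma}(t)=y_\gamma(t)$,
$$\|y_{\tilde\gamma}(t+|x-x'|)-y_\gamma(t)\|\le C|x-x'|.$$
The set $A(x')+C|x-x'|\mathbb B$ is closed, convex and stable under addition of $Y_+$. Hence it contains $A(x)$, which is (b).

Finally, $\Lambda_x$ is linear and positive, so (3.8) gives $\Lambda_x\ge c(bK)^{1/q}$ on $A(x)$. Comparing this with (3.5) proves (c). △

To transfer the obstruction to an arbitrary cone, we construct a Banach lattice from $\Theta^*$. The separation argument below is the classical duality between directedness of a space and additivity of the dual norm; see [2].

**Lemma 3.6. (Positive operators into $\ell^p$).** *Let $\Theta$ be generating and $n\ge\max\{2,s(\Theta)\}$. There are $p\in(1,n]$ and $C>0$ such that for every $N$ there is a linear operator $T:Z\to\ell^p_N$ with the following properties:*

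(a) *$\|T\|\le C$ and $T\Theta\subset\mathbb R^N_+$;*

(b) *for every $v\in\ell^p_N$ there is $\theta\in\Theta$ with $T\theta\ge v$ and $\|\theta\|\le\|v\|_p$.*

*Proof.* For $\xi\in\Theta^*$ put $\nu(\xi):=\sup_{\theta\in\Theta_1}\langle\xi,\theta\rangle$. By Lemma 2.1, $\nu(\xi)\le\|\xi\|\le\kappa\nu(\xi)$. For finitely supported real functions $t$ on $(\Theta^*\setminus\{0\})\times\mathbb N$ define
$$St:=\sum_{\xi,k}t(\xi,k)\,\xi,\qquad\|t\|_E:=\nu(S|t|).$$
This is a lattice norm, and the completion $E$ is an infinite-dimensional Banach lattice. Since $\|St\|\le2\kappa\|t\|_E$, the operator $S$ extends to $E$. By continuity, $St\in\Theta^*$ and $\nu(St)=\|t\|_E$ for all $t\in E_+$.

We first show that $\sigma:=\sigma(E)\ge n/(n-1)$. Suppose that $E$ satisfies a lower $q$-estimate with constant $M$, where $1<q<\infty$, and let $q'$ be the conjugate exponent. Let $\xi_1,\dots,\xi_N\in\Theta^*$. Apply the estimate to the indicator functions of the points $(\xi_i,i)$ with $\xi_i\ne0$. Hölder's inequality gives

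$$\sum_i\|\xi_i\|\le R\,\nu\Big(\sum_i\xi_i\Big),\qquad R:=\kappa MN^{1/q'}.\tag{3.9}$$

It follows that every $(z_i)\in\mathbb B^N$ lies in the closure of the convex set
$$\{(u-\theta_1,\dots,u-\theta_N)\mid u\in R\Theta_1,\ \theta_i\in\Theta\}.$$
Indeed, a strictly separating functional $(\xi_i)$ would satisfy $\xi_i\in\Theta^*$ and $\sum\langle\xi_i,z_i\rangle>R\nu(\sum\xi_i)$, contrary to (3.9). So $z_i\le u+y_i$ for some $u\in R\Theta_1$ and some $y_i$ with $\sum\|y_i\|\le1$. The common majorant $u+\sum y_i^\uparrow$ shows that $\beta(N)\le R+\kappa$. Hence $q'\le s(\Theta)\le n$, as required.

Next take disjoint vectors $t_i$ from Lemma 2.2. The functionals $\zeta_i:=S|t_i|\in\Theta^*$ satisfy

$$\|a\|_\sigma\le\nu\Big(\sum a_i\zeta_i\Big)\le2\|a\|_\sigma\qquad(a\ge0).\tag{3.10}$$

If $\sigma<\infty$, put $q:=\sigma$ and $\eta_i:=\zeta_i$.

If $\sigma=\infty$, put $q:=n/(n-1)$. Choose a finite set $W\subset\mathbb R^N_+$ with
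$$\|a\|_q\le\max_{w\in W}\langle a,w\rangle\le2\|a\|_q\qquad(a\ge0).$$
Take a family $(\zeta_w)_{w\in W}$ satisfying (3.10), and put $\eta_i:=\sum_ww_i\zeta_w$.

In both cases $\eta_i\in\Theta^*$ and

$$\|a\|_q\le\nu\Big(\sum a_i\eta_i\Big)\le4\|a\|_q\qquad(a\in\mathbb R^N_+).\tag{3.11}$$

Let $p:=q'\in(1,n]$ and $T_0z:=(\langle\eta_i,z\rangle)_i$. This operator is positive. Splitting $a$ into its positive and negative parts in (3.11) gives $\|T_0\|\le8\kappa$.

By separation and the lower bound in (3.11), the closure of $T_0\Theta_1-\mathbb R^N_+$ contains the unit ball of $\ell^p_N$. A convex subset of $\mathbb R^N$ has the same interior as its closure, so the set itself contains the ball of radius $1/2$. Thus $T:=2T_0$ satisfies (a) and (b). △

**Theorem 3.7. (No Lipschitz selections at or above the index).** *Let $\Theta$ be generating and $n\ge\max\{2,s(\Theta)\}$. There are $\tau>0$ and a mapping $F:\mathbb R^n\rightrightarrows Z$ satisfying (3.2), with convex values contained in $\Theta$, which has no selection of logarithmic order $\tau$ on any nonempty open set. In particular, it has no Lipschitz selection on any such set.*

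*Proof.* Take $p$ from Lemma 3.6, let $q$ be its conjugate exponent, and put $\tau:=1/(12nq)$. For $m\ge1$, let $A_m:D\rightrightarrows Y_m$ be given by Proposition 3.5 with $b=2^m$, so that $K_m=2^{6nm}$. Let $T_m:Z\to Y_m$ be given by Lemma 3.6.

Define the $1$-Lipschitz maps
$$\lambda(x):=\min\{1,|x|\},\qquad\Pi(x):=\big(\operatorname{dist}(x_i,2\mathbb Z)\big)_{i\le n}\in D,$$
and put
$$G_m(x):=m^{-3}\lambda(x)A_m(\Pi(mx))+(Y_m)_+,$$
$$F(x):=\{z\in\Theta\mid T_mz\in G_m(x)\text{ for all }m\}.$$
The values of $F$ are closed, convex and stable under addition of $\Theta$, and $F(0)=\Theta$.

We check the Lipschitz property. Given $a\in A_m(\Pi(mx))$, choose $a',a_0\in A_m(\Pi(mx'))$ with $\|a-a'\|\le Cm|x-x'|$ and $\|a_0\|\le C$. Then
$$\lambda(x)a'+(\lambda(x')-\lambda(x))^+a_0\in\lambda(x')A_m(\Pi(mx'))+(Y_m)_+.$$
This follows from convexity if $\lambda(x')\ge\lambda(x)$, and from $a'\ge0$ otherwise. Hence $G_m$ is Lipschitz with constant $Cm^{-2}$.

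Let $z\in F(x)$. Choose $v_m$ with $T_mz+v_m\in G_m(x')$ and $\|v_m\|\le Cm^{-2}|x-x'|$. Then choose $\theta_m\in\Theta$ with $T_m\theta_m\ge v_m$ and $\|\theta_m\|\le\|v_m\|$. All the operators $T_m$ are positive, so $z+\sum_m\theta_m\in F(x')$. This proves (3.2).

Suppose that $f$ is a selection of logarithmic order $\tau$ on a nonempty open set. Pass to a small open cube $O$ on which $f$ is bounded and $\lambda$ is bounded away from $0$. Then $\tilde f:=f/\lambda$ is bounded and has logarithmic order $\tau$ on $O$.

For every large $m$, the cube $O$ contains $(2k+D)/m$ for some $k\in\mathbb Z^n$. Thus
$$g_m(y):=m^3\,T_m\tilde f\big((2k+y)/m\big)$$
is a continuous selection of $A_m$ on $D$. Proposition 3.5(c) gives
$$c\,2^{m/q}\le\|g_m\|_\infty+2^{K_m}\omega_{g_m}(2^{-K_m})\le Cm^3K_m^\tau=Cm^3\,2^{m/(2q)},$$
with constants independent of $m$. This is false for large $m$. △

**Corollary 3.8. (Characterization of the ordering cones).** *For $n\ge2$ the following are equivalent:*

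(i) *every $F:\mathbb R^n\rightrightarrows Z$ admissible at a point $(\bar x,\bar z)$ has a Lipschitz representation around it;*

(ii) *for every such $F$, the mapping $\mathcal E_F$ has a Lipschitz selection near $\bar x$;*

(iii) *$n<s(\Theta)$.*

*Moreover, (ii) with "continuous" in place of "Lipschitz" holds if and only if $\Theta$ is generating.*

*Proof.* The implication (i)⇒(ii) is immediate, and (iii)⇒(i) is Theorem 3.2. If (iii) fails, then (ii) fails by Theorem 3.4 or Theorem 3.7. The last assertion follows from Theorems 3.3 and 3.4. △

**Remark 3.9. (Comparison with known results).**

(1) For the mapping of Theorem 3.7, the pair $(0,0)$ is a minimizer over $\mathbb R^n$, and $\operatorname{cone}(F(\mathbb R^n)+\Theta)=\Theta$ is closed. If $Z$ is Asplund, this mapping meets all assumptions of [5, Theorem 3.10]. That theorem therefore covers costs whose epigraph does not contain the graph of any Lipschitz function on an open set.

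(2) Michael's theorem [17] gives continuous selections for convex values. Horvath and Llinares Ciscar [10] developed an order-theoretic substitute for convexity in topological semilattices. Theorems 3.2 and 3.3 assume the ELL property and a finite-dimensional domain. In return they give a modulus of continuity and need neither convexity nor a lattice order. When $Z$ is a Banach lattice, (1.3) is closely related to the upper $p$-estimates of [16, Section 1.f].

**Remark 3.10. (Cases not covered).** We do not determine the best logarithmic order, which lies between $\tau$ and $1$ in the situation of Theorem 3.7. We also do not classify the case $n=1$ with $s(\Theta)\le1$, or infinite-dimensional domains with non-solid cones of infinite index.

## 4 Applications

### 4.1 Application to classical ordering cones

The index is easy to compute for the usual cones with empty interior.

*Lebesgue spaces.* Let $Z=L^p(\mu)$ be infinite-dimensional, $1\le p<\infty$, with its positive cone. For $z_1,\dots,z_N\in\mathbb B$, the least positive majorant $\max_iz_i^+$ has norm at most $N^{1/p}$. Equality holds for disjoint positive unit vectors. Thus $\beta(N)=N^{1/p}$ and $s(\Theta)=p$.

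*The space $c_0$.* The same majorant gives $\beta(N)=1$, so $s(\Theta)=\infty$. Lipschitz representations exist in every finite dimension although $\operatorname{int}\Theta=\emptyset$.

*Schatten classes.* Let $Z$ be the self-adjoint part of $S_p(\ell^2)$, $1\le p<\infty$, with the semidefinite order, which is not a lattice order. By the Löwner–Heinz inequality, $u=(\sum|z_i|^p)^{1/p}$ majorizes every $z_i$, and $\|u\|_p\le N^{1/p}$. A common majorant of $N$ mutually orthogonal rank-one projections has $N$ diagonal entries at least $1$, and hence norm at least $N^{1/p}$. Again $s(\Theta)=p$.

**Corollary 4.1. (The threshold in Lebesgue spaces).** *Let $1<p<\infty$, let $Z$ be an infinite-dimensional $L^p(\mu)$ or the self-adjoint part of $S_p(\ell^2)$, with its natural cone, and let $X\ne\{0\}$ be a Banach space. Every mapping $F:X\rightrightarrows Z$ admissible at a point has a Lipschitz representation around it if and only if $\dim X<p$.*

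*Proof.* Sufficiency is Theorem 3.2. If $\dim X\ge p$, then $X$ has a complemented subspace of dimension $n=\lceil p\rceil\ge2$. Compose the mapping of Theorem 3.7 with a bounded projection onto this subspace. A Lipschitz selection of the composition near $0$ would restrict to one on the subspace. △

### 4.2 Application in mathematical finance

Let financial positions be the elements of an infinite-dimensional space $L^p(W,\Sigma,P)$, $1<p<\infty$. Suppose that the set $\mathcal A(x)$ of acceptable positions depends on market parameters $x\in\mathbb R^n$. Among the usual axioms for acceptance sets (see [13]), we require only monotonicity, $\mathcal A(x)+L^p_+\subset\mathcal A(x)$. Nonconvex criteria are thus allowed.

Given $\bar z\in\mathcal A(\bar x)$, an *adjustment rule* is a function $h$ from a neighborhood of $\bar x$ to $L^p_+$ such that $h(\bar x)=0$ and $\bar z+h(x)\in\mathcal A(x)$. It specifies an additional payoff that keeps the position acceptable when the parameters move.

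**Corollary 4.2. (Adjustment rules).** *Let $\mathcal A$ be Lipschitz with closed monotone values, and let $\bar z\in\mathcal A(\bar x)$. Then an adjustment rule of logarithmic order $1$ exists. If $n<p$, there is a Lipschitz rule depending only on $|x-\bar x|$. If $n\ge p$, there are such data, with convex sets $\mathcal A(x)$, for which no Lipschitz rule exists.*

*Proof.* Subtract $\bar z$ from the selection in Theorem 3.3, and from the function $f_{\bar x,\bar z}$ in the proof of Theorem 3.2, respectively. For the last assertion, use Theorem 3.7 with $(\bar x,\bar z)=(0,0)$. △

In the space $L^2$ used in [5, Section 4.1], Lipschitz dependence of the acceptance sets therefore guarantees a Lipschitz adjustment rule for one market parameter, but not for two.

## References

[1] C. D. Aliprantis and R. Tourky, *Cones and Duality*, Amer. Math. Soc., Providence, 2007.

[2] L. Asimow and A. J. Ellis, *Convexity Theory and its Applications in Functional Analysis*, Academic Press, London, 1980.

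[3] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[4] T. Q. Bao and B. S. Mordukhovich, Relative Pareto minimizers for multiobjective problems: existence and optimality conditions, *Math. Program.* **122** (2010), 301–347.

[5] T. Q. Bao and Chr. Tammer, *Lagrange necessary conditions for Pareto minimizers in Asplund spaces and applications*, Report No. 02, Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg, 2011.

[6] J. R. Dorronsoro, A characterization of potential spaces, *Proc. Amer. Math. Soc.* **95** (1985), 21–31.

[7] C. Fefferman and P. Shvartsman, Sharp finiteness principles for Lipschitz selections, *Geom. Funct. Anal.* **28** (2018), 1641–1705.

[8] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[9] H. Hermes, On continuous and measurable selections and the existence of solutions of generalized differential equations, *Proc. Amer. Math. Soc.* **29** (1971), 535–542.

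[10] C. D. Horvath and J. V. Llinares Ciscar, Maximal elements and fixed points for binary relations on topological ordered spaces, *J. Math. Econom.* **25** (1996), 291–306.

[11] P. W. Jones, Rectifiable sets and the traveling salesman problem, *Invent. Math.* **102** (1990), 1–15.

[12] J.-L. Krivine, Sous-espaces de dimension finie des espaces de Banach réticulés, *Ann. of Math.* **104** (1976), 1–29.

[13] H. Föllmer and A. Schied, *Stochastic Finance*, de Gruyter, Berlin, 2004.

[14] A. K. Lerner and F. Nazarov, Intuitive dyadic calculus: the basics, *Expo. Math.* **37** (2019), 225–265.

[15] J. Lindenstrauss, On nonlinear projections in Banach spaces, *Michigan Math. J.* **11** (1964), 263–287.

[16] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[17] E. Michael, Continuous selections I, *Ann. of Math.* **63** (1956), 361–382.

[18] K. Przesławski and D. Yost, Continuity properties of selectors and Michael's theorem, *Michigan Math. J.* **36** (1989), 113–134.

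[19] A. R. Schep, Krivine's theorem and the indices of a Banach lattice, *Acta Appl. Math.* **27** (1992), 111–121.
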